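# Saturation under Repeated Evidence: A Short Ergodic Proof of Transformer Convergence

Claude

*Autonomous unpublished manuscript*

## Abstract

A language model that reads the same evidence many times eventually stops responding to further copies. Hu et al. (2026b) make this precise for causal Transformers with rotary position embeddings: every residual stream, attention head and neuron at the prediction position converges as the repetition count grows. Their proof has five stages and combines trigonometric approximation with perturbation estimates. We give a self-contained proof of about one page. It rests on one observation: *in the feature space of the softmax kernel, reading another copy of the evidence applies a fixed isometry to the attention state and adds a convergent term.* Riesz's argument for the mean ergodic theorem, which we include, settles such a recurrence in a few lines. The proof covers every depth, template, suffix and choice of rotary frequencies. It needs only continuity in place of the original boundedness and Lipschitz assumptions.

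## 1 Introduction

Misleading evidence in a prompt can displace an answer that a language model would otherwise get right. Hu et al. (2026b) attribute this effect to individual components by comparing their outputs without evidence to their outputs after many copies of it. The comparison has a well-defined endpoint because these outputs converge. This convergence is the paper's main theorem, stated as Theorem C.3.6 for residual streams and as Lemma 3.4 for components.

The theorem faces two obstacles. Rotary position embeddings (RoPE; Su et al., 2024) make attention weights oscillate with distance, usually without a period. In addition, beyond the first layer, keys and values are only approximately periodic, and the query changes with the repetition count. The existing proof first handles exactly periodic inputs and then perturbs them, once at the prediction position and again inside the repeated region. This suggests a question: *can one argument handle the oscillation and the drift together?*

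It can, once attention is written as a linear recurrence. The query moves outside the sum over positions, RoPE becomes an isometry, and the drifting keys and values become a convergent input. The contributions of this paper are as follows:

- **One Invariant.** We prove convergence for all suffixes at once. Positions inside the repeated region are then a special case, and the first layer needs no separate treatment.
- **One Estimate.** The only ε-argument is a short lemma on the recurrence $s_{N+1}=Vs_N+b_N$. No Fourier expansion, Taylor approximation or softmax perturbation bound is used.
- **Full Strength under Weaker Hypotheses.** We recover both original statements from continuity alone, and identify which parts of the prompt the limit can depend on.

## 2 Related Work

**Convergence under Repetition.** The theorem also appears as Theorem 3.6 of Hu et al. (2026a), with the same five-stage plan as in Hu et al. (2026b). These are the only proofs of the full statement that we know. We keep their induction on depth and their separate normalization of the softmax numerator and denominator. Yona et al. (2025) earlier treated a single repeated token with no suffix. There the value vectors have a common limit, so the oscillating weights need not be averaged.

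**Long-Context Asymptotics.** Pasten et al. (2025) show that changing a small fraction of the earlier tokens changes the output little. Xiang (2026) bounds the rate at which a fixed prefix is forgotten. Both compare two runs, and neither comparison by itself shows that a run converges. Blumer et al. (2026) study sampled generation through the empirical distribution of the cache, averaging over RoPE phases with an equidistribution lemma proved by characters.

**Recurrent Attention and Ergodic Averages.** The tools used here are known. Katharopoulos et al. (2020) write kernel attention as a recurrence, and Mongaras and Larson (2025) do so for exact softmax attention. Rotations of a recurrent state appear in Sun et al. (2023), Kumar et al. (2025) and Movahedi et al. (2025). Our feature map is that of Choromanski et al. (2021, Lemma 1). Lemma 3.4 below is a minor variant of the mean ergodic theorem (von Neumann, 1932), proved by F. Riesz's orthogonal decomposition (see Hopf, 1937). Our contribution is the reduction of the Transformer theorem to that lemma.

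## 3 Convergence through a Linear Recurrence

This section fixes the model, states two lemmas, and derives the theorem from them. Complete proofs are in Appendix A.

### 3.1 Problem Setup and Notation

We write $|u|$ for the length of a token string $u$, $u_{\le t}$ for its first $t$ tokens, and $uw$ for concatenation. Fix a prefix $y$ and an evidence template $x$ of length $T\ge1$. The repetition count is $N\ge 1$.

For nonempty $u$, let $E_\ell(u)$ be the residual stream at the last token of $u$ after $\ell$ layers, where $0\le \ell\le L$. Thus $E_0(u)$ is the embedding of the last token. By causality, the residual stream at the $t$-th token of $u$ is $E_\ell(u_{\le t})$.

Each head $h$ of layer $\ell$ obtains $q(u),k(u),v(u)\in\mathbb R^{d_h}$ by applying fixed linear maps to $\mathrm{LN}^{\rm attn}_\ell(E_\ell(u))$. We absorb the factor $d_h^{-1/2}$ into $q$. The head output $a=a_{\ell,h}$ is

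$$
a(u)=\frac{\sum_{t=1}^{|u|} e^{\langle q(u),\,R^{|u|-t}k(u_{\le t})\rangle}\,v(u_{\le t})}{\sum_{t=1}^{|u|} e^{\langle q(u),\,R^{|u|-t}k(u_{\le t})\rangle}}. \tag{1}
$$

Here $R$ is the RoPE rotation for a relative offset of $-1$. We use only that $R$ is orthogonal. The layer update is

$$
E_{\ell+\frac12}=E_\ell+\sum_h W^{(h)}_{O,\ell}\,a_{\ell,h},\qquad
E_{\ell+1}=E_{\ell+\frac12}+\mathrm{FFN}_\ell\big(\mathrm{LN}^{\rm ffn}_\ell(E_{\ell+\frac12})\big). \tag{2}
$$

A **component output** $O_c$ is either a head contribution $W^{(h)}_{O,\ell}a_{\ell,h}$ or a neuron contribution $w^{\rm down}_{\ell,r}m_{\ell,r}$. In the latter, $w^{\rm down}_{\ell,r}$ is a fixed vector and the scalar activation $m_{\ell,r}$ is a function of $\mathrm{LN}^{\rm ffn}_\ell(E_{\ell+1/2})$.

**Definition 3.1 (Saturation).** *A map $F$ from nonempty strings to a normed space* saturates *if $F(yx^Nw)$ converges as $N\to\infty$ for every fixed string $w$, including the empty one.*

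A continuous function of finitely many saturating maps also saturates.

**Assumption 3.2 (Continuity).** The normalization maps, feed-forward blocks and neuron activations are continuous.

Hu et al. (2026b) use all of these conditions (Assumption C.3.1 and Appendix C.3.10). They also assume uniformly bounded residual streams and Lipschitz bounds, which we do not need.

### 3.2 Recurrent Formulation of Rotary Attention

The first lemma separates the query from the key and turns RoPE into an isometry.

**Lemma 3.3 (Softmax Features).** *For every orthogonal $R$, there are a real Hilbert space $\mathcal H$, a continuous map $\phi:\mathbb R^{d_h}\to\mathcal H$ and a linear isometry $U:\mathcal H\to\mathcal H$ such that, for all $q,k$,*

$$
\langle\phi(q),\phi(k)\rangle=e^{\langle q,k\rangle},\qquad \phi(Rk)=U\phi(k).
$$

Each scalar sum in (1) therefore has the form $\langle\phi(q(u)),S(u)\rangle$ for a state $S(u)\in\mathcal H$. Reading a token applies $U$ to this state and adds one term. The second lemma describes the growth of such a state.

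**Lemma 3.4 (Isometric Recurrences).** *Let $V$ be a linear isometry of a real Hilbert space into itself. If $s_{N+1}=Vs_N+b_N$ and $b_N\to b$, then $s_N/N$ converges. Its limit $p$ depends only on $V$ and $b$, and satisfies $Vp=p$.*

### 3.3 Saturation under Repeated External Evidence

We apply Lemma 3.4 with $V=U^T$, the $T$-th power of $U$, so that one step reads one copy of $x$.

**Proposition 3.5 (Attention Preserves Saturation).** *If $q$, $k$ and $v$ saturate, then so does the map $a$ in (1).*

Every other operation in a layer is continuous, so induction on depth gives the main result.

**Theorem 3.6 (Full Transformer Convergence).** *Under Assumption 3.2, for every prefix $y$, nonempty template $x$, string $w$, layer $\ell\in\{0,\dots,L\}$ and component $c$, both sequences*

$$
E_\ell(yx^Nw)\qquad\text{and}\qquad O_c(yx^Nw)
$$

*have finite limits as $N\to\infty$.*

In Hu et al. (2026b), the input is $yx^Nz$ and the prediction position $\tau_N$ is a fixed token of $z$. Let $w$ be the part of $z$ up to and including that token. Their $E^{(N)}_\ell(\tau_N)$ and $O_c(N)$ are then exactly the two sequences above. Theorem 3.6 thus contains their Theorem C.3.6 and their Lemma 3.4.

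The proof also shows how little of the prompt survives in the limit.

**Corollary 3.7 (Dependence of the Limit).** *Fix the model and the template $x$. For nonempty $w$, the limits in Theorem 3.6 depend only on the last token of $w$ and on $|w|\bmod T$.*

In particular, a question placed in $y$ has no effect on the limit once $x$ and $w$ are fixed. This agrees with the prefix-forgetting results of Yona et al. (2025) and Xiang (2026).

## 4 Comparison with Existing Proofs

Table 1 matches each task in the existing proof with its replacement.

**Table 1: Steps in the two proofs.** References in the middle column are to Hu et al. (2026b).

| Task | Existing proof | This proof |
|---|---|---|
| Represent RoPE weights | Trigonometric expansion and uniform Taylor approximation (Prop. C.3.2) | Lemma 3.3 |
| Average periodic inputs | Cesàro limits for each frequency and template index (Prop. C.3.3) | Lemma 3.4 |
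| Control drifting keys and values | Reference vectors, Lipschitz bounds and Cauchy estimates (App. C.3.9, Step 1) | The same use of Lemma 3.4 |
| Control the drifting query | Reference query and logit perturbation (App. C.3.9, Step 1) | Continuity of an inner product |
| Treat the first layer | Separate results (Thm. C.3.4, Prop. C.3.5) | No separate step |
| Treat repeated positions | Second induction invariant (App. C.3.9, Step 3) | The case $w=x_{\le j}$ |

The existing proof could be shortened by quoting an equidistribution result, such as Lemma 5 of Blumer et al. (2026). That would move the first two rows into a citation and leave the perturbation argument in place. The present proof quotes no averaging theorem. Beyond elementary limits, it uses only orthogonal projection in a Hilbert space and the moment generating function and rotation invariance of the standard Gaussian.

## 5 Conclusion

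Under repeated evidence, a RoPE attention head is a linear recurrence with an isometric transition and a convergent input. Its state divided by the repetition count therefore converges, and continuity carries this through the network. This proves the convergence theorem of Hu et al. (2026b) with one invariant and one estimate.

## Limitations

Like the original theorem, ours assumes exact arithmetic, unbounded context length and fixed rotary frequencies. It gives no rate, so it does not certify that any particular repetition count is large enough. Likewise, Corollary 3.7 does not rule out strong dependence on the question at practical lengths. We do not address the stability assumptions behind the mediated effect score or the empirical findings of Hu et al. (2026b).

## References

- Katy Blumer, Da-Cheng Juan, Jon Kleinberg, Ravi Kumar, Cyrus Rashtchian, and Andrew Tomkins. 2026. Asymptotic behavior of transformers. arXiv:2610.19358.
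- Krzysztof Choromanski et al. 2021. Rethinking attention with Performers. In *ICLR*. arXiv:2009.14794.
- Eberhard Hopf. 1937. *Ergodentheorie*. Springer.
- Zongye Hu, Weiqing Luo, Yanjie Fu, Yu Gan, Haofeng Zhang, and Ziyi Huang. 2026a. Not all answers are contextually persuadable: Inference dynamics in large language models under contextual influence. In *ICML*. arXiv:2610.04791.
- Zongye Hu, Weiqing Luo, Haofeng Zhang, and Ziyi Huang. 2026b. Tracing contextual override: Mediated causal attribution in language models.
- Angelos Katharopoulos, Apoorv Vyas, Nikolaos Pappas, and François Fleuret. 2020. Transformers are RNNs: Fast autoregressive transformers with linear attention. In *ICML*.
- Saurabh Kumar et al. 2025. Conformal transformations for symmetric power transformers. arXiv:2503.03269.
- Gabriel Mongaras and Eric C. Larson. 2025. On the expressiveness of softmax attention: A recurrent neural network perspective. arXiv:2507.23632.
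- Sajad Movahedi et al. 2025. Selective rotary position embedding. arXiv:2511.17388.
- Hector Pasten, Felipe Urrutia, Hector Jimenez, Cristian B. Calderon, Cristóbal Rojas, and Alexander Kozachinskiy. 2025. Continuity and isolation lead to doubts or dilemmas in large language models. arXiv:2505.10606.
- Jianlin Su et al. 2024. RoFormer: Enhanced transformer with rotary position embedding. *Neurocomputing*, 568:127063.
- Yutao Sun et al. 2023. Retentive network: A successor to Transformer for large language models. arXiv:2307.08621.
- John von Neumann. 1932. Proof of the quasi-ergodic hypothesis. *Proceedings of the National Academy of Sciences*, 18:70–82.
- Shuyang Xiang. 2026. A conditional no-hair theorem for transformers: How language models forget their prompt. arXiv:2610.24133.
- Itay Yona, Ilia Shumailov, Jamie Hayes, Federico Barbero, and Yossi Gandelsman. 2025. Interpreting the repeated token phenomenon in large language models. arXiv:2503.08908.

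## A Theorem Framework

Sections A.1–A.4 contain the entire proof of the main theorem. All limits in Hilbert space are norm limits.

### A.1 Proof of Lemma 3.3

Let $\gamma$ be the standard Gaussian measure on $\mathbb R^{d_h}$ and let $\mathcal H=L^2(\gamma)$. Define

$$
\phi(k)(\xi)=e^{\langle\xi,k\rangle-\|k\|^2/2},\qquad (U\eta)(\xi)=\eta(R^{-1}\xi).
$$

The identity $\int e^{\langle\xi,q+k\rangle}\,d\gamma(\xi)=e^{\|q+k\|^2/2}$ gives $\langle\phi(q),\phi(k)\rangle=e^{\langle q,k\rangle}$. Hence $\phi(k)\in\mathcal H$ and

$$
\|\phi(k)-\phi(k')\|^2=e^{\|k\|^2}-2e^{\langle k,k'\rangle}+e^{\|k'\|^2},
$$

so $\phi$ is continuous. Since $R$ is orthogonal, it preserves $\gamma$, so $U$ is an isometry. Finally, $\langle R^{-1}\xi,k\rangle=\langle\xi,Rk\rangle$ and $\|Rk\|=\|k\|$ give $U\phi(k)=\phi(Rk)$. ∎

### A.2 Proof of Lemma 3.4

Let $p$ be the orthogonal projection of $b$ onto $\operatorname{ran}(I-V)^\perp$. Since $\|Vp\|=\|p\|$,

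$$
\|p-Vp\|^2=2\langle p,\,p-Vp\rangle=0,
$$

so $Vp=p$. Fix $\varepsilon>0$. As $b-p$ lies in the closure of $\operatorname{ran}(I-V)$, some $\eta$ satisfies $\|b-p-(\eta-V\eta)\|<\varepsilon$. Put $r_N=s_N-Np-\eta$. Then

$$
r_{N+1}=Vr_N+\big(b_N-p-(\eta-V\eta)\big),
$$

so $\|r_{N+1}\|\le\|r_N\|+\varepsilon$ for all large $N$. Therefore

$$
\limsup_{N\to\infty}\|s_N/N-p\|=\limsup_{N\to\infty}\|r_N\|/N\le\varepsilon .
$$

Since $\varepsilon$ was arbitrary, $s_N/N\to p$. ∎

### A.3 Proof of Proposition 3.5

Take $\phi$ and $U$ from Lemma 3.3. Let $f$ be the constant $1$ or a coordinate of $v$, and define

$$
\psi(u)=f(u)\,\phi(k(u)),\qquad S(u)=\sum_{t=1}^{|u|}U^{|u|-t}\psi(u_{\le t}).
$$

The map $\psi$ saturates because $\phi$ is continuous. By Lemma 3.3, $\langle\phi(q(u)),S(u)\rangle$ is the denominator of (1) in the first case, and the corresponding coordinate of the numerator in the second.

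For any string $w$, splitting the sum after $yx^N$ gives

$$
S(yx^Nw)=U^{|w|}S(yx^N)+\sum_{j=1}^{|w|}U^{|w|-j}\psi(yx^Nw_{\le j}). \tag{3}
$$

The last sum has a fixed number of terms, each convergent in $N$. With $w=x$, equation (3) is the recurrence of Lemma 3.4 for $s_N=S(yx^N)$ and $V=U^{|x|}$. So $S(yx^N)/N$ converges to some $p_f$. For arbitrary $w$, equation (3) then gives $S(yx^Nw)/N\to U^{|w|}p_f$. Writing $q_w=\lim_N q(yx^Nw)$, we obtain

$$
\frac1N\big\langle\phi(q(yx^Nw)),\,S(yx^Nw)\big\rangle\longrightarrow\big\langle\phi(q_w),\,U^{|w|}p_f\big\rangle. \tag{4}
$$

Thus the numerator and denominator of $a(yx^Nw)$ both converge after division by $N$.

It remains to check that the limit for the denominator is positive. The sequences $(q(yx^Nw))_N$ and $(k(yx^i))_i$ converge, so their norms are bounded by some $C$. Every term of the denominator is positive, and each of the $N$ terms with $u_{\le t}=yx^i$, $1\le i\le N$, is at least $e^{-C^2}$. The limit is therefore at least $e^{-C^2}$, and the quotient $a(yx^Nw)$ converges. ∎

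### A.4 Proof of Theorem 3.6

The last token of $yx^Nw$ does not depend on $N$, so $E_0$ saturates. Suppose that $E_\ell$ saturates, with $\ell<L$. By continuity, so do $q$, $k$ and $v$ for every head of layer $\ell$. By Proposition 3.5, so does every $a_{\ell,h}$. By (2) and Assumption 3.2, $E_{\ell+1}$ and all component outputs of layer $\ell$ are continuous functions of $E_\ell$ and the $a_{\ell,h}$, so they saturate too. Induction on $\ell$ completes the proof. ∎

### A.5 Proof of Corollary 3.7

We carry an extra property through the induction in Section A.4: for nonempty $w$, the limit of $F(yx^Nw)$ depends on $(y,w)$ only through the last token of $w$ and $|w|\bmod T$. The map $E_0$ has this property, and continuous functions preserve it.

Suppose that $q$, $k$ and $v$ have it. Then so does $\psi$, and the limit of the last sum in (3) with $w=x$ is independent of $y$. By Lemma 3.4, $p_f$ is independent of $y$ and is fixed by $U^{|x|}$. Hence $U^{|w|}p_f$ depends only on $|w|\bmod T$. The right side of (4) therefore depends only on the last token of $w$ and on $|w|\bmod T$. Taking quotients shows that $a$ has the property. ∎
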